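# Beyond the Hamming Cube: Lower Bounds for Embedding Edit Distance into ℓ_p, 1 < p < ∞

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

For two strings x and y, the edit distance ed(x,y) counts the insertions, deletions and substitutions in a shortest script leading from x to y. A map f from strings to a normed space has *distortion* at most D if, after rescaling, ed(x,y)/D ≤ ‖f(x) − f(y)‖ ≤ ed(x,y) for all x, y. Such a map turns problems about strings into problems about vectors, at the price of a factor D in accuracy. We write c_p(d) for the least distortion with which ({0,1}^d, ed) embeds into ℓ_p, in any dimension.

Andoni, Deza, Gupta, Indyk and Raskhodnikova [ADGIR03] began the study of lower bounds for ℓ_p norms. They proved a bound of 3/2 − ε for the square of ℓ₂, and hence for ℓ₁. For ℓ₁, this was raised to (log d)^{1/2−o(1)} in [KN06] and to Ω(log d) in [KR09]. For the square of ℓ₂, a bound of Ω(log d/log log d) appears in [AK10]. Recently OpenAI [Ope26] proved c₁(d) ≥ exp(Ω(√(log d log log d))). This matches the embedding of Ostrovsky and Rabani [OR07] up to the constant in the exponent.

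These results leave the other ℓ_p norms unresolved. Fix 1 < p < ∞ and put q = min(p,2). Enflo's argument for the Hamming cube [Enf69] adapts to give c_p(d) = Ω(d^{1−1/q}), which exceeds all the bounds above. In the other direction, [OR07] implies c_p(d) ≤ d^{1−1/q} exp(O(√(log d log log d))). We know of no earlier improvement of either estimate. In particular, they do not decide whether edit distance is harder to embed into Euclidean space than Hamming distance.

We improve both estimates. For every fixed 1 < p < ∞ and all large d,

$$\Omega\!\left(d^{1-1/q}(\log d)^{1/(5q)}\right)\ \le\ c_p(d)\ \le\ d^{1-1/q}(\log d)^{O(\log\log d)},$$

with constants depending only on p. Thus edit distance is harder than Hamming distance by an unbounded factor in each of these norms. That factor is nevertheless much smaller than the one in ℓ₁. Our two bounds do not match, and at p = 1 we do not improve on [Ope26].

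As in [ADGIR03], the lower bound comes from an inequality for squared Euclidean distances. We construct a distribution on {0,1}^d whose independent samples are at expected distance Ω(d), but under which every 1-Lipschitz map into ℓ₂ has variance O(d/(log d)^{1/5}). The uniform distribution cannot do this, because the number of ones has variance d/4.

Our distribution is obtained by changing a small fraction of the bits of a uniform string. Cut the string into blocks. Shifting by one block is cheap, so the single-block Fourier coefficients of a Lipschitz map vary slowly from block to block. We perturb the string so as to cancel the slow fluctuations of the corresponding characters. The low-degree terms that survive must then involve two blocks. Repeating this at k scales forces degree 2^k.

Fourier analysis of shifts was introduced to this problem in [KN06] and developed in [KR09, AK10]. The recursion in [Ope26] also uses a shift to control characters on few components, and induction to control the rest. There it rests on distinct prime periods. The new ingredient here is the cancellation step, which is similar in spirit to hyperuniformity [TS03]. Our upper bound uses the recursion of [OR07], with a smooth average over shifts that permits far fewer levels.

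## 2 "Hard" distributions on the edit metric

Logarithms are to base 2. A map f from strings of one length into ℓ₂ is called *Lipschitz* if ‖f(x) − f(y)‖ ≤ ed(x,y). Fixing a prefix and a suffix of the argument preserves this property, and so does averaging.

For a random vector Y, let Var Y = E‖Y − EY‖². We use the Efron–Stein inequality [ES81]: the variance of a function of independent variables is at most the sum, over the variables, of its expected variance in that variable with the others fixed. For S ⊆ [L] and z ∈ {0,1}^L, put χ_S(z) = ∏_{t∈S}(−1)^{z_t}. Put f̂(S) = E_z f(z)χ_S(z), with z uniform.

**Scales and weights.** Let k be sufficiently large, and set

$$G=2^k,\qquad L_0=G^4,\qquad L_{j+1}=L_j^{29},\qquad v_j=\sum_{i<j}L_i^{-1/2}\le 2/G^2 .$$

An *i-block* is an interval {tL_i+1, …, (t+1)L_i}. For 0 ≤ j ≤ k and S ⊆ [L_j], we make the following definitions.

- S is *clustered* if, for each 0 ≤ i ≤ j, every i-block meeting S contains at least 2^i elements of S.
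- The *weight* λ_j(S) is min(|S|, G) if S is clustered, and G otherwise.
- For j < k, S is *light* if it is clustered and 0 < |S| < 2^{j+1}. The family of light sets is 𝓛_j.

Every nonempty S has λ_j(S) ≥ 2^j. Split a set S ⊆ [L_{j+1}] into its parts S_i in the j-blocks, viewed as subsets of [L_j]. Then

$$\lambda_{j+1}(S)\le\sum_i\lambda_j(S_i),\quad\text{unless exactly one }S_i\text{ is nonempty and it is light.}\tag{1}$$

Indeed, if some part is not clustered, the sum is at least G. If all parts are clustered and we are not in the exceptional case, then S is clustered.

**Claim 1.** *For j < k we have |𝓛_j| ≤ L_j⁴.*

*Proof:* For j = 0 the light sets are singletons. Let j ≥ 1. A light set meets at most 2^{j+1−i} − 1 < G of the i-blocks. Specify these blocks for i = j−1, …, 0 in turn. At stage i there are at most GL_{i+1}/L_i ≤ L_{i+1} candidates. Finally specify fewer than 2^{j+1} elements among at most GL₀ ≤ L₀² candidates. This gives

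$$\log_{L_j}|\mathcal L_j|\le\sum_{m\ge0}\frac{2^{m+2}-1}{29^m}+4\Big(\frac2{29}\Big)^j\le3+\frac8{27}+\frac8{29}<4.\qquad∎$$

**The perturbation.** We define randomized maps W_j from {0,1}^{L_j} to itself. The map W₀ is the identity. Given W_j with j < k, write 𝓛 = 𝓛_j and

$$L=L_j,\quad n=L^{28},\quad w=L^{13},\quad N=L^4,\quad \varepsilon=L^{-3/2},\quad \tau=\frac{\varepsilon}{2N}.$$

On ℤ_n, let κ(t) = (w − |t|)/w² for 0 < |t| < w, and let κ vanish elsewhere. In particular κ(0) = 0, κ ≤ 1/w and ∑κ(t)² ≤ 1/w.

View ξ ∈ {0,1}^{nL} as a sequence of blocks ξ_i ∈ {0,1}^L indexed by ℤ_n. For S ∈ 𝓛, form the local average

$$m_{i,S}=\sum_h\kappa(i-h)\chi_S(\xi_h),$$

and let θ_{i,S} be the point of [−τ,τ] nearest to it. With π the uniform measure on {0,1}^L, define

$$\mu_i=(1-\varepsilon)\delta_{\xi_i}+\Big(\varepsilon-\sum_{S\in\mathcal L}\theta_{i,S}\chi_S\Big)\pi .$$

The sum has π-mean zero, and its absolute value is at most ε/2 by Claim 1. So μ_i is a probability measure, and

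$$\mu_i\ \ge\ (1-\varepsilon)\delta_{\xi_i}+\tfrac\varepsilon2\pi\ \ge\ \tfrac\varepsilon2(\delta_{\xi_i}+\pi).\tag{2}$$

Draw a = (a₁, …, a_n) from the product measure μ = μ₁ ⊗ ⋯ ⊗ μ_n. The string W_{j+1}(ξ) is the concatenation W_j(a₁)⋯W_j(a_n), with independent randomness in the n calls.

**Claim 2.** *For every fixed ξ ∈ {0,1}^{L_j}:*

1. *the expected Hamming distance between ξ and W_j(ξ) is at most v_jL_j;*
2. *Var f(W_j(ξ)) ≤ v_jL_j for every Lipschitz f.*

*Proof:* Both statements are trivial for j = 0. For fixed ξ, the blocks of W_{j+1}(ξ) are independent. By (2), the law of block i is a mixture giving weight 1 − ε to the law of W_j(ξ_i). Its expected Hamming distance from ξ_i is therefore at most v_jL + εL ≤ v_{j+1}L.

Now fix the other blocks, so that f becomes a Lipschitz map g of block i. The mean squared distance of its value from E g(W_j(ξ_i)) is at most v_jL + εL² = v_{j+1}L. The Efron–Stein inequality completes the induction. ∎

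**The distribution.** Given a large d, take k = ⌊(log log d)/5⌋. Then G ≥ (log d)^{1/5}/2. Also log L_k = 4k·29^k ≤ 32^k/2, so L_k ≤ √d.

Draw ξ uniformly from {0,1}^d. Apply W_k independently to each complete k-block, and leave the remaining bits unchanged. Call the result X, and let X′ be an independent copy.

Two strings at edit distance at most r = ⌊d/20⌋ share a subsequence of length d − r. For independent uniform strings, this has probability at most $\binom dr^2 2^{r-d}=o(1)$. By Claim 2 and the triangle inequality, for large d,

$$\mathbb E\,\mathrm{ed}(X,X')\ge d/30.\tag{3}$$

## 3 Analytic lower bounds

By an embedding into (ℓ₂)^{2/q} we mean one whose image distances are measured by ‖u − v‖₂^{2/q}. The case q = 1 is the host considered in [ADGIR03].

**Theorem 3.1.** *There is an absolute constant c > 0 such that the following hold for all sufficiently large d.*

1. *Every Lipschitz f: {0,1}^d → ℓ₂ satisfies Var f(X) ≤ 6d/(log d)^{1/5}.*
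2. *For 1 ≤ q ≤ 2, embedding ({0,1}^d, ed) into (ℓ₂)^{2/q}, or into ℓ_q, requires distortion at least c·d^{1−1/q}(log d)^{1/(5q)}.*
3. *For 2 < p < ∞, embedding it into ℓ_p requires distortion at least (c/p)√d (log d)^{1/10}.*

The main step is the next claim. For f defined on {0,1}^{L_j}, write f_j(ξ) = E f(W_j(ξ)). Put α_j = 1/4 + 225Gv_j, which is at most 1 for large k.

**Claim 3.** *For 0 ≤ j ≤ k and every Lipschitz f on {0,1}^{L_j},*

$$\sum_S\lambda_j(S)\|\widehat{f_j}(S)\|^2\le\alpha_jL_j .$$

*Proof:* For j = 0, the left side is at most ∑|S|‖f̂(S)‖². This is at most L₀/4, since a bit flip changes f by at most 1.

Assume the claim for some j < k, and use the parameters L, n, w, N, ε, τ of that level. Given a Lipschitz f on {0,1}^{nL}, set

$$F(a)=\mathbb E f(W_j(a_1)\cdots W_j(a_n)),\qquad H(\xi)=f_{j+1}(\xi)=\mathbb E_{a\sim\mu}F(a).$$

Changing one block of a changes F by at most L.

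For i ∈ ℤ_n and nonempty S ⊆ [L], let ∂_{i,S}F(a) be the Fourier coefficient at S of F as a function of block i, with the other blocks fixed as in a. These vectors form an array ∂F(a). For such arrays we use the norms

$$\|b\|^2=\sum_{i,S}\|b_{i,S}\|^2,\qquad\|b\|_\lambda^2=\sum_{i,S}\lambda_j(S)\|b_{i,S}\|^2 .$$

They satisfy ‖b‖ ≤ ‖b‖_λ ≤ √G‖b‖.

As a function of one block, F has the form g_j for a Lipschitz g. The induction hypothesis thus gives ∑_S λ_j(S)‖∂_{i,S}F(a)‖² ≤ α_jL for *every* i and a. Put b(ξ) = E_{a∼μ}∂F(a). Then

$$\|\partial_{i,S}F(a)\|^2\le L,\qquad\|b(\xi)\|_\lambda^2\le\alpha_jnL.\tag{4}$$

Define an operator M on arrays by

$$(Mb)_{i,S}=(1-\varepsilon)b_{i,S}-\mathbf 1_{S\in\mathcal L}\sum_h\kappa(i-h)b_{h,S}.$$

For each light S, it acts as I − K − (ε − 1/w)I, where K is convolution with the Fejér kernel (w − |t|)₊/w². This kernel is the autocorrelation of the uniform distribution on w consecutive points. Hence K is self-adjoint with spectrum in [0,1]. It follows that M is a self-adjoint contraction in both norms.

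*Step 1: the perturbation acts like M.* Let e(ξ) = ∂H(ξ) − Mb(ξ). We show that, for uniform ξ,

$$\mathbb E\|e(\xi)\|^2\le169\,n.\tag{5}$$

Call ξ *good* if |m_{i,S}| ≤ τ/2 for all i and all light S. By Hoeffding's inequality, ξ fails to be good with probability at most

$$2nN\exp(-w\tau^2/8)=2nN\exp(-L^2/32).$$

The range of H has diameter at most nL, so ‖e‖ is always bounded by a fixed polynomial in L. It therefore suffices to prove ‖e(ξ)‖² ≤ 160n for good ξ.

Fix a good ξ and an index i, and replace ξ_i by z. Each local average changes by at most 2/w ≤ τ/2, so it stays in [−τ,τ]. Write u_T(z) = χ_T(z) − χ_T(ξ_i). Since κ(0) = 0, the measure μ_i becomes μ_i + (1−ε)(δ_z − δ_{ξ_i}). For h ≠ i, the measure μ_h becomes (1 + η_h)μ_h, where

$$\eta_h\mu_h=-\kappa(i-h)\sum_{T\in\mathcal L}u_T(z)\chi_T\,\pi .$$

Let E^z denote expectation under the product of the new measure in block i and the old measures in all other blocks. The new value of H is

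$$\mathbb E^z\Big[F\prod_{h\ne i}(1+\eta_h)\Big]=\mathbb E^zF-\sum_{h\ne i}\sum_{T\in\mathcal L}\kappa(i-h)u_T(z)\,\mathbb E^z\partial_{h,T}F+\mathbb E^z[FQ],\tag{6}$$

where Q = ∏(1 + η_h) − 1 − ∑η_h. We consider the three terms as functions of z.

The first term has Fourier coefficient (1−ε)b_{i,S} at every nonempty S.

For the third term, note that the η_h are independent and have mean zero. By (2) and Parseval's identity,

$$s:=\sum_h\mathbb E^z\eta_h^2\le\frac2\varepsilon\cdot4N\sum_t\kappa(t)^2\le\frac{8N}{\varepsilon w}\le1 .$$

Thus Q has mean zero, and E^zQ² ≤ exp(s) − 1 − s ≤ s². Moreover Q depends on fewer than 2w blocks. By Efron–Stein, the conditional expectation of F given these blocks has variance at most 2w·L²/2. Cauchy–Schwarz now gives

$$\|\mathbb E^z[FQ]\|\le sL\sqrt w\le8.\tag{7}$$

For the middle term, put ψ_{i,h,T}(z) = E_μ[∂_{h,T}F | a_i = z] − b_{h,T}. Then

$$\mathbb E^z\partial_{h,T}F=b_{h,T}+(1-\varepsilon)\big(\psi_{i,h,T}(z)-\psi_{i,h,T}(\xi_i)\big).$$

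The contribution of the vectors b_{h,T}, together with the first term of (6), has Fourier coefficients exactly (Mb)_{i,S}. Call the rest of the middle term R_i(z). By Cauchy–Schwarz and (2),

$$\mathbb E_{z\sim\pi}\|R_i(z)\|^2\le\frac{4N}w\sum_{h,T}\mathbb E_{z\sim\pi}\|\psi_{i,h,T}(z)-\psi_{i,h,T}(\xi_i)\|^2\le\frac{16N}{\varepsilon w}\sum_{h,T}\mathbb E_{\mu_i}\|\psi_{i,h,T}\|^2 .$$

For fixed h and T, the functions ψ_{i,h,T}(a_i) are projections of ∂_{h,T}F onto mutually orthogonal subspaces of L₂(μ; ℓ₂). By (4), their squared norms sum over i to at most L. Hence

$$\sum_i\mathbb E_{z\sim\pi}\|R_i(z)\|^2\le\frac{16nN^2L}{\varepsilon w}\le16n .$$

Together with (7) and Parseval's identity in z, this gives ‖e(ξ)‖² ≤ 2(64n + 16n) = 160n. This proves (5).

Parseval's identity in ξ, the contraction property of M, (4) and (5) now yield

$$\sum_S\Big(\sum_i\lambda_j(S_i)\Big)\|\widehat H(S)\|^2=\mathbb E\|\partial H\|_\lambda^2\le\big(\sqrt{\alpha_jnL}+13\sqrt{Gn}\big)^2\le\alpha_jnL+195\,Gn\sqrt L.\tag{8}$$

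*Step 2: the exceptional coefficients are small.* Let γ, b̄ and ē be the expectations of ∂H, b and e over uniform ξ, restricted to light S. The entries of γ are exactly the Fourier coefficients of H at the exceptional sets in (1). We have

$$\gamma=M\bar b+\bar e,\qquad\|\bar b\|\le\sqrt{nL},\qquad\|\bar e\|\le13\sqrt n .$$

In particular ‖γ‖ ≤ 2√(nL).

Let σ be the cyclic shift by one block. It costs at most 2L edits, and it commutes with W_{j+1} in distribution. Hence ‖H(σξ) − H(ξ)‖ ≤ 2L for all ξ. By Bessel's inequality, shifting the index i by one changes γ by at most 2L in norm. Since K averages shifts of length less than w,

$$\|M\gamma\|\le\|\gamma-K\gamma\|+\varepsilon\|\gamma\|\le2wL+2\varepsilon\sqrt{nL}\le4\sqrt n .$$

Since M is self-adjoint,

$$\|\gamma\|^2=\langle M\gamma,\bar b\rangle+\langle\gamma,\bar e\rangle\le4n\sqrt L+26n\sqrt L=30n\sqrt L.\tag{9}$$

The exceptional sets have weight G. So (1), (8) and (9) give

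$$\sum_S\lambda_{j+1}(S)\|\widehat H(S)\|^2\le\alpha_jnL+225\,Gn\sqrt L=\alpha_{j+1}L_{j+1}.\qquad∎$$

*Proof of Theorem 3.1:* Let g be Lipschitz on {0,1}^{L_k}, and let ξ be uniform. Every nonempty S has λ_k(S) = G, so Claim 3 gives Var g_k(ξ) ≤ L_k/G. Adding the conditional variance from Claim 2, we obtain Var g(W_k(ξ)) ≤ 2L_k/G.

The string X consists of independent blocks with this law, followed by at most √d uniform bits. By Efron–Stein,

$$\operatorname{Var}f(X)\le2d/G+\sqrt d\le3d/G,$$

which proves part 1.

For part 2, suppose that ed(x,y)/D ≤ ‖f(x) − f(y)‖₂^{2/q} ≤ ed(x,y). Edit distances are integers and q ≤ 2, so f is Lipschitz. By (3), Jensen's inequality and part 1,

$$\Big(\frac d{30D}\Big)^q\le\mathbb E\|f(X)-f(X')\|_2^2=2\operatorname{Var}f(X)\le\frac{12d}{(\log d)^{1/5}} .$$

This gives the stated bound on D. For 1 ≤ q ≤ 2, the metric ‖u − v‖_q^{q/2} embeds isometrically into Hilbert space [Sch38]. The bound therefore also holds for ℓ_q.

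Part 3 follows from part 1 by a standard argument, which we give in the appendix. ∎

We next show that, for fixed p > 1, no lower bound can exceed these by more than a factor (log d)^{O(log log d)}.

**Theorem 3.2.** *Fix 1 < p < ∞ and let q = min(p,2). There is a constant C_p such that c_p(d) ≤ d^{1−1/q}(log d)^{C_p log log d} for all large d.*

*Proof:* Finite subsets of an L_p space embed isometrically into finite-dimensional ℓ_p [Bal90], and ℓ₂ embeds isometrically into L_p. We may thus assume p ≤ 2 and use any L_p space as the host. Below, C denotes constants depending only on p.

We first turn vectors into probability densities. The use of stable random phases for truncating distances follows [MN04].

**Claim 4.** *Let d ≥ 2 and 0 < r ≤ d. Every finite-dimensional ℓ_p space has a map φ_r into the nonnegative unit vectors of an L_p space such that:*

1. *r‖φ_r(z) − φ_r(z′)‖_p ≤ C log²d whenever ‖z − z′‖_p ≤ 1;*
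2. *∫(φ_r(z)φ_r(z′))^{p/2} ≤ 1/(2d) whenever ‖z − z′‖_p ≥ r.*

To prove the claim, let Z have independent symmetric p-stable coordinates, normalized so that E cos⟨Z,z⟩ = exp(−‖z‖_p^p). They satisfy Pr[|Z₁| > t] ≤ Ct^{−p}. Let U be independent and uniform on [0,2π]. On this probability space, consider the densities

$$P_z=1+\tfrac12\cos(\langle Z,z\rangle/r+U).$$

Pointwise, |P_z^{1/p} − P_{z′}^{1/p}| ≤ min(1, |⟨Z, z−z′⟩|/r). So if ‖z − z′‖_p ≤ 1, then

$$r^p\|P_z^{1/p}-P_{z'}^{1/p}\|_p^p\le\mathbb E\min(r,|Z_1|)^p\le C\log d .$$

If ‖z − z′‖_p ≥ r, then E(P_z − P_{z′})² ≥ (1 − 1/e)/4. Both densities are at most 3/2, so

$$\mathbb E\sqrt{P_zP_{z'}}\le1-\tfrac1{12}\mathbb E(P_z-P_{z'})^2\le0.99 .$$

Let φ_r(z) be the m-th tensor power of P_z^{1/p}, where m = O(log d) is chosen so that 0.99^m ≤ 1/(2d). This gives property 2. Distances between unit vectors grow by a factor of at most m, which gives property 1. The claim follows.

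*The recursion.* For strings of equal length, let ρ(x,y) be their length minus the length of a longest common subsequence. Then ρ ≤ ed ≤ 2ρ. Moreover ρ is the path metric in which one step deletes a symbol and inserts a symbol. Let R(d) ≥ 1 be the least number such that ({0,1}^d, ρ) embeds into ℓ_p with distortion at most R(d)d^{1−1/p}. Set

$$L=\lceil d^{1/p}\rceil,\qquad B=\lceil d/L\rceil,\qquad D=R(L)L^{1-1/p}.$$

Then BL ≤ 2d and B^{1/p} ≤ 2D. Choose a map g from {0,1}^L into finite-dimensional ℓ_p with ρ(u,v)/D ≤ ‖g(u) − g(v)‖_p ≤ ρ(u,v).

Extend each x ∈ {0,1}^d by zeros in both directions, and write x[t] = x_{t+1}⋯x_{t+L}. For each power of two T ≤ L, put r = T/D. Let β_s be proportional to min(s+1, T−s) for 0 ≤ s < T and zero elsewhere, with ∑β_s^p = 1. Shifting β by one changes it by at most C/T in ℓ_p norm. For 0 ≤ i < B define, pointwise,

$$f_{i,T}(x)=r\Big(\sum_s\beta_s^p\,\phi_r\big(g(x[iL+s])\big)^p\Big)^{1/p}.$$

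Let f be the ℓ_p direct sum of all the maps f_{i,T}.

*Expansion.* For nonnegative functions A_s and A′_s, Minkowski's inequality gives

$$\Big\|\Big(\sum_s A_s^p\Big)^{1/p}-\Big(\sum_s {A'_s}^{p}\Big)^{1/p}\Big\|_p^p\le\sum_s\|A_s-A'_s\|_p^p.\tag{10}$$

Suppose ρ(x,y) = 1. Then y is obtained from x by shifting the contents of one interval by one position and filling the vacated endpoint. Consequently ρ(x[t], y[t]) ≤ 1 for every t. By (10) and Claim 4, each f_{i,T} changes by at most C log²d.

For all but at most four indices i, the positions iL+1, …, iL+2L contain neither endpoint of the interval. For such an i there is an o ∈ {−1,0,1} with y[iL+s] = x[iL+s+o] for all 0 ≤ s < L. Only the weights β are then shifted, and (10) bounds the change in f_{i,T} by Cr/T = C/D.

Summing over the O(log d) values of T gives

$$\|f(x)-f(y)\|_p\le C\log d\,\big(\log^2d+B^{1/p}/D\big)\le C\log^3d .$$

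Since ρ is a path metric, this bounds the Lipschitz constant of f.

*Contraction.* For arbitrary x and y, put ρ_i = ρ(x[iL], y[iL]). Appending a common suffix does not change ρ, so ∑ρ_i ≥ ρ(x,y).

If ρ_i > 0, let T be the largest power of two not exceeding max(1, ρ_i/4). Then T ≥ ρ_i/8, and for all 0 ≤ s, s′ < T,

$$\rho(x[iL+s],y[iL+s'])\ge\rho_i-2(T-1)\ge T .$$

The images of these windows under g are thus at distance at least r. By Claim 4, the probability densities P = (f_{i,T}(x)/r)^p and P′ = (f_{i,T}(y)/r)^p satisfy

$$\int\sqrt{PP'}\le\frac1{2d}\Big(\sum_s\beta_s^{p/2}\Big)^2\le\frac T{2d}\le\frac12 .$$

Hence ‖P − P′‖₁ ≥ 1. Hölder's inequality gives ‖P − P′‖₁ ≤ 2p‖P^{1/p} − P′^{1/p}‖_p, so

$$\|f_{i,T}(x)-f_{i,T}(y)\|_p\ge r/4\ge\rho_i/(32D).$$

Applying Hölder's inequality to the B indices i, we get ‖f(x) − f(y)‖_p ≥ ρ(x,y)/(32DB^{1−1/p}).

The two estimates together show that R(d) ≤ C log³d · R(⌈d^{1/p}⌉). After O(log log d) iterations the length is bounded by a constant depending on p. The theorem follows. ∎

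## 4 Summary and remaining questions

**Embedding into ℓ₂.** The Euclidean distortion of edit distance lies between Ω(√d (log d)^{1/10}) and √d (log d)^{O(log log d)}. We have not optimized the exponent 1/10, which comes from the inequality 29 < 2⁵. We do not know whether c₂(d) = √d (log d)^{Θ(1)}.

**Lower bounds via expansion.** The computations in [ADGIR03] found an eigenvalue gap of about 2.7 for small edit graphs, against 2 for the cube. They weighted all strings equally. Theorem 3.1 shows that the weighting matters. Changing an expected o(1) fraction of the bits of a uniform string lowers the largest variance of a Lipschitz map by an unbounded factor.

## A Proof of the lower bound for embeddings into ℓ_p, p > 2

*Proof:* We use the extrapolation method of [Mat97, Nao14], with a centering step as in [ANNRW18]. Suppose that f: {0,1}^d → ℓ_p^m satisfies

$$\mathrm{ed}(x,y)/D\le\|f(x)-f(y)\|_p\le\mathrm{ed}(x,y).$$

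By [Bal90] we may take m finite. Define Φ: ℓ_p^m → ℓ₂^m by Φ(0) = 0 and

$$\Phi(v)_t=\|v\|_p^{1-p/2}\,|v_t|^{p/2}\operatorname{sgn}v_t .$$

This map is homogeneous of degree one, and ‖Φ(v)‖₂ = ‖v‖_p. At a unit vector v, its derivative in direction h has norm at most

$$\frac p2\Big(\sum_t|v_t|^{p-2}h_t^2\Big)^{1/2}+\Big(\frac p2-1\Big)\|h\|_p\le(p-1)\|h\|_p,$$

by Hölder's inequality. So Φ has Lipschitz constant at most p.

The continuous vector field z ↦ EΦ(z − f(X)) differs from Φ(z) by a bounded amount. The function ⟨Φ(z), z⟩ is positive away from zero and homogeneous of degree two. The field therefore points outward on a large Euclidean sphere. By Brouwer's theorem it vanishes at some z.

For this z, apply part 1 of Theorem 3.1 to the Lipschitz map x ↦ Φ(z − f(x))/p. It gives

$$\mathbb E\|f(X)-z\|_p^2=\operatorname{Var}\Phi(z-f(X))\le\frac{6p^2d}{(\log d)^{1/5}} .$$

By (3) and the triangle inequality,

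$$\frac d{30D}\le\mathbb E\|f(X)-f(X')\|_p\le\frac{2p\sqrt{6d}}{(\log d)^{1/10}} .$$

Hence D ≥ (c/p)√d (log d)^{1/10}. ∎
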